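# The Shortest Confidence Bound for Markov Chains under Generalized Concentrability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study upper confidence bounds for the stationary mean of a bounded function of a Markov chain. The bounds must be valid, at the given sample size $n$, for every chain whose concentrability constant is at most $\Gamma$. We construct such bounds that attain the Gaussian margin, with the unknown asymptotic variance $\sigma^2$, for uniformly ergodic and for Wasserstein-contractive chains. The concentrability constant enters only through a second-order term $\mathsf K\sigma^{1/3}\Gamma^{2/3}n^{-5/6}$, where $\mathsf K$ is explicit. We then show that neither the exponent $5/6$ nor the constant $\mathsf K$ can be improved. Every valid bound pays this term on every nondegenerate i.i.d. sample.

## 1 Introduction

This paper asks how much accuracy is lost when independence is replaced by the generalized concentrability condition of Chen, Gupta, Sun and Shroff (2023). For independent $Y_t\in[0,1]$ with mean $\eta$, the inequality of Hoeffding (1963) certifies with probability $1-\delta$ that
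$$\eta\le \bar Y_n+\sqrt{\log(1/\delta)/(2n)}.$$
Chen et al. obtain a certificate of this kind when $Y_t=f(X_t)$ and the chain $(X_t)$ converges summably in an integral probability metric (IPM). Their certificate uses one number about the chain, an upper bound $\Gamma$ on
$$\Gamma_f=\sup_x\sum_{k\ge1}|P^kf(x)-\pi(f)|,\tag{1}$$
and it multiplies the margin by a factor of order $1+\Gamma$.

A value of $\Gamma$ known in advance is usually conservative. The central limit theorem suggests the smaller margin $z\sigma/\sqrt n$, where $z$ is a normal quantile and $\sigma^2$ is the asymptotic variance, but it gives no guarantee at finite $n$. This raises a question: *if a confidence bound must be valid for every chain with $\Gamma_f\le\Gamma$, how close to the Gaussian margin can it come?*

We show that, on i.i.d. data, the smallest possible median margin is
$$\frac{z\sigma}{\sqrt n}+(\mathsf K+o(1))\frac{\sigma^{1/3}\Gamma^{2/3}}{n^{5/6}},$$
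and that this margin is achievable for a wide class of dependent chains. Other quantiles are treated as well.

Section 2 interprets (1) as a transaction cost. Section 3 states the results, and Section 4 compares them with earlier work. Section 5 gives applications. The main proofs are in the Appendix.

### 1.1 Contributions

1. *An efficient finite-sample bound.* Its validity requires only $\Gamma_f\le\Gamma$. The leading term of its margin is the Gaussian one and does not involve $\Gamma$ (Theorem 3).
2. *The exact price of concentrability.* We determine the second-order term, including its constant, at every fixed confidence level (Theorem 4 and Corollary 5).

### 1.2 Notations

Let $(X_t)_{t\ge0}$ be a Markov chain on a Polish space $\mathbb X$, with kernel $P$ and unique invariant law $\pi$. For measurable $f:\mathbb X\to[0,1]$, put $Y_t=f(X_t)$ and $\eta=\pi(f)$. The class $\mathcal M(\Gamma)$ consists of all such models with $\Gamma_f\le\Gamma$, with any initial law. The number $\Gamma_f$ is the concentrability constant of the generator $\{f\}$. In the notation of Chen et al., $f\in M\cdot\mathbf F$ implies $\Gamma_f\le M\Gamma_{\mathbf F}$.

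We write $G$ for a standard normal variable, with density $\varphi$ and distribution function $\Phi$. Put $I=\varphi\circ\Phi^{-1}$, so that $I'=-\Phi^{-1}$ and $I''=-1/I$. Throughout, $\Gamma>0$ and $0<\delta<\beta<1$ are fixed, and
$$z=\Phi^{-1}(1-\delta),\qquad a=z+\Phi^{-1}(\beta)>0,$$
$$\mathsf K=\Big(\frac{9a}{32}\Big)^{1/3}\int_0^1\tau^{-2/3}\,\mathbb E\big|z\sqrt\tau+\sqrt{1-\tau}\,G\big|^{4/3}\,d\tau .$$

## 2 Overview of Betting under Concentrability

**Definition 1.** Let $U_n$ be a function of $Y_1,\dots,Y_n$ and of an independent uniform variable $\omega$. It is *honest* if $\mathbb P(U_n<\eta)\le\delta$ for every model in $\mathcal M(\Gamma)$. Its *margin* in a given model is
$$q_\beta(U_n)=\inf\{t:\mathbb P(U_n-\eta\le t)\ge\beta\}.$$

Quantiles of the excess length are a standard criterion for one-sided bounds (Armstrong and Kolesár, 2018). For Gaussian data with known variance, the optimal margin is $a\sigma/\sqrt n$.

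As in Glynn and Ormoneit (2002), put
$$h=\sum_{k\ge1}(P^kf-\eta),\qquad D_t=Y_t-\eta+h(X_t)-h(X_{t-1}).$$
In $\mathcal M(\Gamma)$ we have $|h|\le\Gamma$ and $\pi(h)=0$, and $(D_t)$ is a bounded martingale difference sequence.

**Proposition 2.** *In $\mathcal M(\Gamma)$, let $A_1,\dots,A_n$ be bounded and predictable, and put $A_0=A_{n+1}=0$. Then*
$$\mathbb E\Big[\sum_{t=1}^nA_t(\eta-Y_t)-\Gamma\sum_{t=0}^n|A_{t+1}-A_t|\Big]\le0 .$$

*Proof.* Summation by parts gives $\sum A_t(\eta-Y_t)=-\sum A_tD_t-\sum(A_{t+1}-A_t)h(X_t)$. ∎

Thus a gambler may treat the data as a fair game, provided that each unit change of the stake costs $\Gamma$. We test a candidate mean $\mu$ by trying to turn a capital of $\delta$ into $1$. In the Gaussian model without costs, the best stake at capital $v$ with $N$ observations left is $I(v)/(\sigma\sqrt N)$. Our stake follows this target only when it has drifted out of a band.

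## 3 Main Results

### 3.1 The Confidence Bound

Fix an integer $\ell\ge1$. Put $L=\log n$, $m=\ell^3$, $p=\lceil\sqrt n\rceil$ and $\iota(v)=I(v)-n^{-3}$.

**Pilot.** Let $\hat c_k=p^{-1}\sum_{t\le p}Y_tY_{t+k}-\bar Y_p^2$. Let $\hat\sigma^2$ be the projection of $\hat c_0+2\sum_{1\le k\le L^2}\hat c_k$ onto $[L^{-2},L^2]$.

**Grid.** Put
$$N_0=n-2p,\qquad b_j=\lfloor (nN_j)^{1/3}/\ell^2\rfloor,\qquad N_{j+1}=N_j-mb_j,$$
and let $j_*$ be the first index with $N_{j_*}\le n^{4/7}$. For $j<j_*$, *round* $j$ consists of the times $n-N_j<t\le n-N_{j+1}$. It is divided into $m$ consecutive *cells* of length $b_j$.

**Capital.** For $\mu\in[0,1]$, start from $v_0=\delta-\Gamma/(\hat\sigma\sqrt{N_0})$. In round $j$, write $v,N,b$ for $v_j,N_j,b_j$, and put
$$y=\Phi^{-1}(v),\qquad \varepsilon=\sqrt{b/N},\qquad r=\ell\Big(\frac{3\Gamma}{2a\hat\sigma(|y|+1/\ell)}\Big)^{1/3}.\tag{2}$$

In each cell, follow the running sum of $(\mu-Y_t)/(\hat\sigma\sqrt b)$ from the start of that cell. If it drops below $-L$, stop and set $\mathcal E(\mu)=0$. Otherwise let $Z_i$ be the minimum of $L$ and its final value in cell $i$.

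Let $R_0=0$, and let $R_i$ be the projection of $R_{i-1}+Z_i$ onto $[-r,r]$. Put
$$S_i=Z_1+\dots+Z_i,\qquad \xi_i=S_i-R_i,\qquad T=\sum_{i=1}^m|\xi_i-\xi_{i-1}|+|R_m|.$$
The stake in cell $i$, the fee for the round and the next capital are
$$H_i=\frac{\iota(v)(1-\varepsilon y\xi_{i-1})}{\hat\sigma\sqrt N},\qquad F=\frac{\Gamma\varepsilon\iota(v)}{\hat\sigma\sqrt N}\Big(|y|T+\frac1L\Big),$$
$$v_{j+1}=v+\hat\sigma\sqrt b\sum_{i=1}^mH_iZ_i-F.$$

**Output.** If no stop occurs, put $\mathcal E(\mu)=v_{j_*}-\Gamma\iota(v_{j_*})/(\hat\sigma\sqrt{N_{j_*}})$. Define
$$U_{n,\ell}=\inf\{\mu\in[0,1]:\mathcal E(\mu)>\omega\},\qquad\inf\emptyset=1 .$$
For $n$ below the threshold $n_0(\ell,\Gamma,\delta,\beta)$ of Lemma 6, put $U_{n,\ell}=1$.

### 3.2 The Optimal Margin

The next assumption is needed only to evaluate the margin. Its constants are not used by the procedure.

**Assumption 1.** The function $f$ is Lipschitz for some bounded metric on $\mathbb X$. There are $C_0<\infty$ and $\alpha<1$ such that $\mathrm{Lip}(P^kg)\le C_0\alpha^k\mathrm{Lip}(g)$ for all $k\ge1$ and all measurable Lipschitz $g$. Moreover,
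$$\sigma^2=\mathrm{Var}_\pi(Y_0)+2\sum_{k\ge1}\mathrm{Cov}_\pi(Y_0,Y_k)>0.$$

With the discrete metric, the contraction condition is uniform ergodicity. Other metrics allow non-irreducible chains.

**Theorem 3 (Upper bound).** *The bound $U_{n,\ell}$ is honest for all $n$ and $\ell$. In every model in $\mathcal M(\Gamma)$ that satisfies Assumption 1,*
$$\limsup_{n\to\infty}n^{5/6}\Big(q_\beta(U_{n,\ell})-\frac{a\sigma}{\sqrt n}\Big)\le\mathsf K\sigma^{1/3}\Gamma^{2/3}+\frac C\ell,$$
*where $C$ does not depend on $\ell$.*

*Proof.* See Appendix A.1. ∎

**Theorem 4 (Lower bound).** *Let the $Y_t$ be i.i.d. with any law on $[0,1]$ of variance $\sigma^2>0$. Every sequence of honest bounds satisfies*
$$\liminf_{n\to\infty}n^{5/6}\Big(q_\beta(U_n)-\frac{a\sigma}{\sqrt n}\Big)\ge\mathsf K\sigma^{1/3}\Gamma^{2/3}.$$
*This remains true if honesty is required only for the uniformly ergodic members of $\mathcal M(\Gamma)$.*

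*Proof.* See Appendix A.2. ∎

Letting $\ell\to\infty$ gives the following.

**Corollary 5.** *For every i.i.d. law on $[0,1]$ with variance $\sigma^2>0$,*
$$\inf_{U_n\ \mathrm{honest}}q_\beta(U_n)=\frac{a\sigma}{\sqrt n}+(\mathsf K+o(1))\frac{\sigma^{1/3}\Gamma^{2/3}}{n^{5/6}} .$$

## 4 Comparison to Existing Results

### 4.1 Dependent Samples

The Hoeffding inequalities of Glynn and Ormoneit (2002), Sandrić and Šebek (2023) and Chen et al. (2023) place the assumed dependence constant in the leading term. Theorem 3 removes it from that term.

Variance-sensitive inequalities are available under spectral or mixing assumptions (Paulin, 2015; Mirzaei et al., 2025) and under regeneration (Banerjee and Alquier, 2026). Condition (1) supplies none of these structures. Alquier and Doukhan (2026) estimate the dependence constant from data, and their coverage guarantee begins at an unknown sample size.

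Sethi et al. (2026) obtain first-order optimal sequential tests for finite chains as the level tends to zero. Lazarus, Lewis and Stock (2021) derive an asymptotic size–power frontier for classes of autocorrelation-robust tests. Here the level is fixed, coverage holds at finite $n$, and optimality is among all honest procedures. We know of no earlier result identifying the $n^{-5/6}$ term.

### 4.2 Betting and Hedging

For betting-based confidence intervals, see Waudby-Smith and Ramdas (2024) and Voráček and Orabona (2025). Finite-sample validity together with the Gaussian leading term is known for independent data. See Austern and Mackey (2022), Ramdas and Martinez-Taboada (2026), and the preprint *Gaussian-efficient testing by betting on the mean of bounded data*. Our final step is the randomized Markov inequality (Ramdas and Manole, 2023).

Several ideas come from mathematical finance:

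- The cost-free stake is the hedge of a digital option (Browne, 1999; Föllmer and Leukert, 1999).
- Proposition 2 is the elementary half of the duality of Jouini and Kallal (1995).
- Bands of cube-root width and losses with exponent $2/3$ appear in Whalley and Wilmott (1997). Bouchard, Moreau and Soner (2016) treat hedging under expected-loss constraints.
- The perturbation in our lower bound is modelled on the shadow prices of Kallsen and Muhle-Karbe (2017).

The statistical problem has further requirements. The strategy must adapt to an unknown chain and be monotone in $\mu$. The least favourable model must satisfy the absolute summability in (1), which is stronger than $|h|\le\Gamma$.

## 5 Applications

### 5.1 Sample Size

Consider i.i.d. data. Inverting Corollary 5 shows that an honest bound needs
$$n+\Big(\frac{2\mathsf K}{a}+o(1)\Big)\Big(\frac{\Gamma n}{\sigma}\Big)^{2/3}$$
observations to reach the Gaussian margin $a\sigma/\sqrt n$. Guarding against all concentrable dependence therefore costs a number of extra observations of exact order $n^{2/3}$.

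### 5.2 Constant-Step SGD

Suppose that the updates of projected SGD are i.i.d. random $\alpha$-contractions of a compact set $\Theta$. Let $f:\Theta\to[0,1]$ be Lipschitz. Running two copies with the same updates gives $\mathrm{Lip}(P^kg)\le\alpha^k\mathrm{Lip}(g)$, so we may take
$$\Gamma=\mathrm{Lip}(f)\,\mathrm{diam}(\Theta)\,\alpha/(1-\alpha).$$
If $\sigma>0$, Theorem 3 bounds $\pi(f)$ with leading margin $a\sigma/\sqrt n$. A pessimistic diameter or contraction rate affects only the second-order term.

## 6 Conclusion

Generalized concentrability is compatible with Gaussian efficiency, and its cost at second order is $\mathsf K\sigma^{1/3}\Gamma^{2/3}n^{-5/6}$. Two questions remain.

- Theorem 4 concerns independent data. For which dependent chains is the constant in Theorem 3 also optimal?
- Our cutoffs were chosen to simplify the proof. Which version of the procedure performs best at moderate $n$?

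## Appendix A. Proofs of Section 3

Limits are taken as $n\to\infty$ with $\ell$ fixed, uniformly over rounds. The notation $\tilde O$ hides powers of $L$. Constants in $O$ and $\tilde O$ may depend on $\ell$. Constants denoted by $C$ do not, and bounds involving them hold for large $n$.

Put $\tau_j=N_j/n$. For large $n$ every round has $b\ge\sqrt n$, and
$$j_*\le\sqrt n,\qquad \frac{n^{-1/6}}{2\ell}\le\varepsilon\le n^{-1/42},\qquad \frac1b\le\varepsilon^2,\qquad\frac1{\sqrt N}\le\varepsilon^2 .\tag{3}$$

In both main proofs we take a sequence $a_n\to a$ and put
$$\Delta=a_n\sigma/\sqrt n,\qquad s=s_j=a_n\sqrt{\tau_j},\qquad\lambda_j=n^{-1/3}\tau_j^{-7/6}(\tau_j-\tau_{j+1}).$$
Since $m\varepsilon^2=(\tau_j-\tau_{j+1})/\tau_j$ and $b\sim n^{2/3}\tau_j^{1/3}/\ell^2$,
$$ms\varepsilon^4\sim\frac{a\lambda_j}{\ell^2},\qquad\frac{m\varepsilon}{\sqrt N}\sim\ell\lambda_j,\qquad\frac m{sb}\sim\frac{\ell^4\lambda_j}{a}.\tag{4}$$

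Finally, put $\gamma=(9a/32)^{1/3}(\Gamma/\sigma)^{2/3}$. If $x>0$ and $\rho^3=3\Gamma/(2a\sigma x)$, direct substitution gives
$$\frac{ax^2\rho^2}6+\frac{\Gamma x}{2\sigma\rho}=\gamma x^{4/3}=\frac{\Gamma x}{\sigma\rho}-\frac{3\Gamma^2}{8a\sigma^2\rho^4}.\tag{5}$$
The left side will arise in the upper bound and the right side in the lower bound.

**Lemma 6.** *Let $\mathcal I=\{v:\iota(v)>0\}$. There is $n_0(\ell,\Gamma,\delta,\beta)$ such that for $n\ge n_0$ we have $v_0\in\mathcal I$, and the following hold in every round, for all $v\in\mathcal I$ and $Z\in[-L,L]^m$.*

1. *The next capital $v'$ lies in $\mathcal I$ and is increasing in $v$ and in each $Z_i$. Also $H_i\ge0$.*
2. *With $H_{m+1}=\iota(v')/(\hat\sigma\sqrt{N-mb})$, we have $\Gamma\sum_{i=1}^m|H_{i+1}-H_i|\le F$.*
3. *The output map $v\mapsto v-\Gamma\iota(v)/(\hat\sigma\sqrt{N_{j_*}})$ is increasing on $\mathcal I$, with values in $(0,1)$.*

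*Proof.* On the interval $\mathcal I$ we have $|\iota'|=|y|\le\sqrt{6L}\le L$. Hence $v$ is at distance at least $\iota(v)/L$ from both endpoints. Claim 3 follows.

Write $v'=v+\varepsilon\iota(v)\{S_m+\varepsilon\,\Xi(y,Z)\}$. By (3), the function $\Xi$ and its Lipschitz constant on $[-L,L]^{m+1}$ are $\tilde O(1)$. Since $\iota(v)\,dy/dv\le1$, the slope of $v'$ in $v$ is $1+\tilde O(\varepsilon)$. Its slope in $Z_i$ is $\varepsilon\iota(v)(1+\tilde O(\varepsilon))$. Also $|v'-v|=\iota(v)\tilde O(\varepsilon)$ and $\varepsilon y\xi_i=\tilde O(\varepsilon)$. This proves claim 1.

For $|w-v|=\iota(v)\tilde O(\varepsilon)$, the identity $I''=-1/I$ gives
$$I(w)=I(v)-y(w-v)+\iota(v)\tilde O(\varepsilon^2).\tag{6}$$
Therefore
$$H_{m+1}=\frac{\iota(v)}{\hat\sigma\sqrt N}\big(1-\varepsilon yS_m+\tilde O(\varepsilon^2)\big).\tag{7}$$
Claim 2 follows because $|S_m-\xi_{m-1}|\le|\xi_m-\xi_{m-1}|+|R_m|$ and $\tilde O(\varepsilon)\le1/L$. ∎

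**Lemma 7.** *Under Assumption 1, the following hold uniformly in the initial state.*

1. *$M_b=\sum_{t\le b}D_t/(\sigma\sqrt b)$ satisfies $\mathbb EM_b^2=1+O(1/b)$, $\mathbb EM_b^3=O(b^{-1/2})$ and $\mathbb EM_b^4=O(1)$. It converges to $G$ in Wasserstein-1 distance as $b\to\infty$.*
2. *$\mathbb P(|\hat\sigma/\sigma-1|>n^{-1/5})=O(n^{-10})$.*

*Proof.* Assumption 1 gives $\|P^kg-\pi(g)\|_\infty\le C\alpha^k\mathrm{Lip}(g)$. The functions $h$ and
$$\mathsf v(x)=\mathbb E_xD_1^2=P(f+h)^2(x)-(P(f+h)(x))^2$$
are Lipschitz, and $\pi(\mathsf v)=\sigma^2$. This gives the second moment. It also gives $|\mathbb ED_uD_t^2|\le C\alpha^{t-u}$ for $u<t$, and hence the third moment. The fourth moment follows from Azuma's inequality. Finally, $b^{-1}\sum_{t<b}\mathsf v(X_t)\to\sigma^2$ in $L^2$, uniformly in the initial state. The martingale central limit theorem therefore applies along any sequence of initial states.

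For claim 2, let $k\le L^2$ and $\chi_t=Y_tY_{t+k}-\pi(fP^kf)$. For $u\le t$ we have $|\mathbb E[\chi_t\mid X_0,\dots,X_u]|\le C\alpha^{t-u}$. Thus the Doob martingale of $\sum_{t\le p}\chi_t$ starts at $O(1)$ and has increments at most $C(k+1)$. By Azuma's inequality, $|p^{-1}\sum_{t\le p}\chi_t|\le(k+1)L/\sqrt p$ outside an event of probability $2e^{-L^2/C}$. The same argument applies to $\bar Y_p$. Covariances decay geometrically, so $|\hat\sigma^2-\sigma^2|=\tilde O(n^{-1/4})$ outside the union of these events. ∎

**Lemma 8.** *If $Z_1,\dots,Z_m$ are i.i.d. standard normal, then for every $r>0$,*
$$\mathbb ET\le\frac m{2r}+r,\qquad\frac1m\sum_{i=0}^{m-1}\mathbb ER_i^2\le\frac{r^2}3+Cr .$$

*Proof.* Put $o_i=|\xi_i-\xi_{i-1}|=(|R_{i-1}+Z_i|-r)_+$. Since $(R_{i-1}+Z_i)^2\ge R_i^2+2ro_i$, we have $2r\sum\mathbb Eo_i\le m$. This proves the first bound.

The second bound is trivial for $r\le1$. For $r>1$, let $\psi(x)=(x^2-r^2)^2/6$. Then
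$$\mathbb E\psi(x+G)=\psi(x)+x^2+\tfrac12-\tfrac{r^2}3,\qquad\psi(R_{i-1}+Z_i)-\psi(R_i)=\tfrac16o_i^2(2r+o_i)^2 .$$
The size-biased overshoot of $G$ above a level $t\ge0$ has density proportional to $oe^{-to-o^2/2}$, which is stochastically decreasing in $t$. Hence $\mathbb E[o_i^2(2r+o_i)^2]\le Cr^2\mathbb Eo_i$. Sum over $i$ and use $\psi(R_m)\le\psi(0)$. ∎

**Lemma 9.** *Let $(B_t)$ be reflected Brownian motion on $[-r,r]$, driven by $W$. Then $\sup_x\sum_{i\ge0}|\mathbb E_xB_i|\le r+\frac23r^3$. If $B_0$ is uniform and independent of $W$, then*
$$\mathbb EB_t=0,\qquad\mathbb EB_t^2=r^2/3,\qquad\mathbb E[W_tB_t]=r^2\vartheta(t/r^2),$$
*where $\vartheta$ is a fixed function that increases from $0$ to $2/3$.*

*Proof.* By symmetry and monotone coupling, $\mathsf m(t,x)=\mathbb E_xB_t$ is odd and nondecreasing in $x$. Thus $|\mathsf m(t,x)|\le\mathsf m(t,r)$, and $\mathsf m(t,r)$ is nonincreasing in $t$ by the Markov property. Itô's formula for $r^2x-x^3/3$, together with convergence to the uniform law, gives $\int_0^\infty\mathsf m(t,r)\,dt=\frac23r^3$. This proves the first claim.

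The uniform law is stationary, and
$$B_t=\mathsf m(t,B_0)+\int_0^t\partial_x\mathsf m(t-u,B_u)\,dW_u.$$
Hence $\mathbb E[W_tB_t]=r^{-1}\int_0^t\mathsf m(u,r)\,du$. Brownian scaling completes the proof. ∎

**Lemma 10.** *Put $\mathsf y_\tau=(-z+a(1-\tau)+\sqrt{1-\tau}\,G)/\sqrt\tau$ and*
$$\mathcal J(g)=\int_0^1\tau^{-7/6}\,\mathbb E\big[g(\mathsf y_\tau)\varphi(\mathsf y_\tau+a\sqrt\tau)\big]\,d\tau .$$
*Then $\mathcal J(1+y^2)<\infty$ and $\mathcal J(\gamma|y|^{4/3})=\varphi(a-z)\,\mathsf K\,(\Gamma/\sigma)^{2/3}$.*

*Proof.* View $\sqrt\tau\,\mathsf y_\tau$ as the position at time $1-\tau$ of a Brownian motion with drift $a$ started at $-z$. Given this position, its density at $0$ at time $1$ is $\varphi(\mathsf y_\tau+a\sqrt\tau)/\sqrt\tau$. Bayes' formula and the law of the Brownian bridge give
$$\mathbb E[g(\mathsf y_\tau)\varphi(\mathsf y_\tau+a\sqrt\tau)]=\sqrt\tau\,\varphi(a-z)\,\mathbb Eg(-z\sqrt\tau+\sqrt{1-\tau}\,G).$$
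Both claims follow. ∎

### A.1 Proof of Theorem 3

**Step 1: honesty.** Let $n\ge n_0$. Increasing $\mu$ increases all running sums, so $\mathcal E$ is nondecreasing by Lemma 6. Hence
$$\mathbb P(U_{n,\ell}<\eta)\le\mathbb P(\mathcal E(\eta)>\omega)=\mathbb E\,\mathcal E(\eta).$$

Run the procedure with $\mu=\eta$. Let $A_t$ be the stake of the cell containing $t$, with $A_t=0$ outside the rounds and after a stop. These stakes are bounded and predictable. Put
$$\mathcal W=\delta+\sum A_t(\eta-Y_t)-\Gamma\sum|A_{t+1}-A_t|.$$

Suppose first that no stop occurs. Truncating $Z_i$ only discards gains, the fees cover the changes of stake, and the first and last changes are deducted in $v_0$ and in the output. Thus $\mathcal W\ge\mathcal E(\eta)$.

If a stop occurs in round $j$, the running sum is then at least $-L-1$. So $\mathcal W\ge v_j-\iota(v_j)\tilde O(\varepsilon)\ge0$, because $v_j\ge\iota(v_j)/L$. We take $n_0$ large enough for this inequality too. In both cases $\mathcal W\ge\mathcal E(\eta)$, and Proposition 2 gives $\mathbb E\,\mathcal E(\eta)\le\delta$.

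**Step 2: removing the coboundary.** Now suppose that Assumption 1 holds, and take $\mu=\eta+\Delta$. Call the run *alive* as long as $|\hat\sigma/\sigma-1|\le n^{-1/5}$ and all running sums have stayed in $[-L,L]$. By Azuma's inequality, the conditional probability of dying in a given cell is at most $2e^{-L^2/C}$. Death therefore changes each expectation below by $O(n^{-10})$, and we suppress it in the expansions.

Consider a round that starts alive. Let $h_i$ be the value of $h(X_t)$ at the end of cell $i$, and let $h_0$ be its value at the start of the round. Put
$$\tilde v_j=w_0=v_j-H_1h_0,\qquad\zeta_i=\frac1{\sigma\sqrt b}\sum_{t\in\text{cell }i}(\Delta-D_t),\qquad w_i=w_{i-1}+\sigma\sqrt b\,H_i\zeta_i .$$
Define $\tilde v_{j_*}$ in the same way, using the stake $H_{m+1}$ of the last round. Summation by parts and Lemma 6 give
$$\tilde v_{j+1}=w_m-F',\qquad F'=F+\sum_{i=1}^m(H_{i+1}-H_i)h_i\in[0,2F].\tag{8}$$
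By (3), $w_i=v+\varepsilon\iota(v)S_i+\iota(v)\tilde O(\varepsilon^2)$ and $F=\iota(v)\tilde O(\varepsilon^3)$. In particular, $\Phi^{-1}=y+\tilde O(\varepsilon)$ at all these points and between them.

Let $J(s,w)=\Phi(\Phi^{-1}(w)+s)$. Put $J_j=J(s_j,\tilde v_j)$ and $\Lambda_j=I(\tilde v_j)^{3/4}$, and set both to zero after death.

Call the round *regular* if $I(v)\ge n^{-2}$. In an irregular round that ends alive, $|J_{j+1}-J_j|$ and $\Lambda_{j+1}$ are $O(1/n)$, since $\varphi(y+s)\le n^{-2}e^{s\sqrt{6L}}$.

**Step 3: the loss in a regular round.** With $u=\Phi^{-1}(w)$, differentiation gives
$$I\,\partial_wJ=\varphi(u+s),\qquad I^2\partial_w^2J=-s\varphi(u+s),$$
$$|I^k\partial_w^kJ|\le Cs(1+u^2)\varphi(u+s)\qquad(k=3,4).$$

Consider cell $i$. Let $\bar N=N-(i-1)b$, $\bar\varepsilon^2=b/\bar N$, $\bar s=\Delta\sqrt{\bar N}/\sigma$ and $\bar s'=\bar s\sqrt{1-\bar\varepsilon^2}$. Define the predictable relative error $e_i$ of the stake by
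$$w_i-w_{i-1}=I(w_{i-1})\,\bar\varepsilon(1+e_i)\zeta_i,\qquad 1+e_i=\frac{\sigma\varepsilon}{\hat\sigma\bar\varepsilon}\cdot\frac{\iota(v)(1-\varepsilon y\xi_{i-1})}{I(w_{i-1})}.$$
By (6), regularity and $n^{-1/5}=o(\varepsilon)$,
$$e_i=\varepsilon yR_{i-1}+o(\varepsilon).\tag{9}$$

Let $\mathbb E'$ denote expectation given the start of the cell. Lemma 7 and (3) give
$$\mathbb E'\zeta_i=\bar s\bar\varepsilon,\qquad|\mathbb E'\zeta_i^2-1|\le C\varepsilon^2,\qquad|\mathbb E'\zeta_i^3|\le C\varepsilon,\qquad\mathbb E'\zeta_i^4\le C .\tag{10}$$

Expand $\mathbb E'J(\bar s',w_i)-J(\bar s,w_{i-1})$ in $s$ and in $w$, with a fourth-order remainder in $w$. The terms of order $\bar\varepsilon^2$ add up to
$$\bar s\bar\varepsilon^2\varphi(u+\bar s')\Big[-\tfrac12+(1+e_i)-\tfrac12(1+e_i)^2\Big]=-\tfrac12\bar s\bar\varepsilon^2\varphi(u+\bar s')\,e_i^2,$$
where $u=\Phi^{-1}(w_{i-1})$. The remaining terms are bounded by $Cs\varepsilon^4(1+y^2)\varphi(y+s)$. Since $r$ is bounded for fixed $\ell$, (9) gives
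$$J(\bar s,w_{i-1})-\mathbb E'J(\bar s',w_i)\le s\varepsilon^4\varphi(y+s)\Big[\tfrac12y^2R_{i-1}^2+C(1+y^2)\Big].\tag{11}$$

Subtracting $F'$ in (8) lowers $J$ by $(1+o(1))\varphi(y+s)F'/I(v)$. Let $\mathbb E_j$ denote expectation given the start of the round. If $\psi$ is a Lipschitz function of $Z_1,\dots,Z_i$ with $\psi(0)=0$, then $\mathbb E_j[\psi h_i]=o(1)\mathrm{Lip}(\psi)$. Indeed, deleting the last $k=\lceil L\rceil$ summands of $Z_i$ changes $Z_i$ by $o(1)$, and $\|P^kh\|_\infty\to0$. Apply this to the changes of stake, using (7) for the last one. We obtain
$$\mathbb E_jF'=\frac{\Gamma\varepsilon I(v)}{\sigma\sqrt N}\big(|y|\,\mathbb E_jT+o(1)(1+|y|)\big).\tag{12}$$

By Lemma 7 and the Markov property, the conditional law of $(Z_1,\dots,Z_m)$ tends to the standard normal law in Wasserstein-1 distance, uniformly. Both $T$ and $R_i^2$ are Lipschitz functions of this vector, uniformly for bounded $r$. Lemma 8 therefore applies up to $o(1)$.

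Write $r=(1+o(1))\ell\rho$, where $\rho^3=3\Gamma/(2a\sigma(|y|+1/\ell))$, and note that $|y|\rho\le C|y|^{2/3}$. Combining (4), (11), (12) and Lemma 8 gives
$$\mathbb E_j[J_j-J_{j+1}]\le\lambda_j\varphi(y+s)\Big[\frac{ay^2\rho^2}6+\frac{\Gamma|y|}{2\sigma\rho}+\frac{C(1+y^2)}\ell\Big]+O(1/n).$$
By (5) with $x=|y|+1/\ell$, we conclude that
$$\mathbb E_j[J_j-J_{j+1}]\le\lambda_j\varphi(y+s)g_\ell(y)+O(1/n),\qquad g_\ell(y)=\gamma|y|^{4/3}+\frac{C(1+y^2)}{\ell}.\tag{13}$$
By Step 2, (13) also holds in irregular rounds.

**Step 4: late rounds.** For $\Lambda=I^{3/4}$ we have $I\Lambda'=-\frac34u\Lambda$ and $I^2\Lambda''=-(\frac3{16}u^2+\frac34)\Lambda$. In a regular round, (8)–(10) and a second-order expansion give
$$\mathbb E_j\Lambda_{j+1}\le\Lambda_j\Big(1+m\varepsilon^2\big[-\tfrac34ys-\tfrac3{32}y^2-\tfrac38+o(1)\big]\Big)+O(1/n).$$
The square bracket is at most $\frac32s^2-\frac38+o(1)$. Moreover, $\sum_jm\varepsilon_j^2s_j^2\le a_n^2$ and $m\varepsilon_j^2\sim\log(\tau_j/\tau_{j+1})$. Iterating, with the irregular rounds included, yields
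$$\mathbb E\Lambda_j\le C\tau_j^{1/3}\qquad(j\le j_*).\tag{14}$$

We have $\varphi(y+s)g_\ell(y)\le C\Lambda_j$. Hence, for fixed $\tau_*>0$, the rounds with $\tau_j<\tau_*$ contribute at most $Cn^{-1/3}\tau_*^{1/6}$ to the expected sum of the main terms in (13).

**Step 5: the other rounds.** For $\tau_j\ge\tau_*$ there are $O(n^{1/3})$ cells, and $\varepsilon=O(n^{-1/6})$. Consider $\Phi^{-1}(w)$ multiplied by the square root of the fraction of time remaining. Across a cell of a regular round, this quantity changes by
$$\sqrt{b/n}\,\zeta_i+\sqrt{\bar N/n}\,\Big[\bar\varepsilon e_i\zeta_i+\tfrac12u\bar\varepsilon^2(\zeta_i^2-1)\Big]+\tilde O(\varepsilon^3).$$
The bracket is $\tilde O(\varepsilon^2)$ and has conditional mean $\tilde O(\varepsilon^3)$. Subtracting $F'$ contributes $\tilde O(\varepsilon^3)$. By Doob's inequality, uniformly until the first irregular round,
$$\sqrt{\tau_j}\,y_j=-z+\frac1{\sigma\sqrt n}\sum_{t=2p+1}^{n-N_j}(\Delta-D_t)+o_{\mathbb P}(1).$$

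The maximum of the right side over $j$ is tight. So, with probability tending to one, no irregular round occurs while $\tau_j\ge\tau_*$. By the central limit theorem, $y_j$ converges in law to $\mathsf y_\tau$ whenever $\tau_j\to\tau>0$.

Sum (13), use bounded convergence and Step 4, and let $\tau_*\to0$. This gives
$$\mathbb E[J_0-J_{j_*}]\le n^{-1/3}\big(\mathcal J(g_\ell)+o(1)\big).$$

**Step 6: conclusion.** We have $\mathbb EJ_0=\Phi(a_n-z)+O(n^{-1/2})$. At the other end,
$$J_{j_*}-\mathcal E(\mu)\le C(s_{j_*}+N_{j_*}^{-1/2})\Lambda_{j_*}.$$
By (14), the right side has expectation $O(n^{-5/14})=o(n^{-1/3})$. Lemma 10 now gives
$$\mathbb P(U_{n,\ell}\le\mu)\ge\mathbb E\,\mathcal E(\mu)\ge\Phi(a_n-z)-\varphi(a-z)\,n^{-1/3}\Big(\mathsf K(\Gamma/\sigma)^{2/3}+\frac C\ell+o(1)\Big).$$
Take $a_n=a+cn^{-1/3}$ with $c>\mathsf K(\Gamma/\sigma)^{2/3}+C/\ell$. The right side then exceeds $\beta$ for large $n$, so $q_\beta(U_{n,\ell})\le a_n\sigma/\sqrt n$. ∎

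### A.2 Proof of Theorem 4

Let $\mathbb P$ be the i.i.d. law, with marginal $\nu$, and put $\mu=\eta+\Delta$. We construct a model $\mathbb Q$ in $\mathcal M(\Gamma)$ with mean $\mu$ that is hard to distinguish from $\mathbb P$.

Fix $\ell$ and $\tau_*\in(0,1)$. Use the grid of Section 3.1, and call round $j$ *active* if $\tau_{j+1}\ge\tau_*$. There are $O(n^{1/3})$ active rounds, each with $b\asymp n^{2/3}$. Constants in $O(\cdot)$ may now depend on $\tau_*$.

**Step 1: the model.** Under $\mathbb Q$, given the past, $Y_t$ has law
$$(1+\theta_t(w-\eta))\,\nu(dw),\qquad\theta_t=(\Delta-d_t)/\sigma^2 .$$
Its conditional mean is $\mu-d_t$. The predictable drift $d_t$ is zero outside active rounds. Put
$$x_t=x_0+\sum_{k\le t}\log(1+\theta_k(Y_k-\eta)),\qquad x_0=a_nz-a_n^2/2 .$$

At the start of an active round, let $x$ be the current value of $x_t$, and put $y=-x/s-s/2$. Define $r$ by (2), with $\sigma$ in place of $\hat\sigma$. Put $\kappa=(2r+\frac23r^3)^{-1}$, and draw $B_0$ uniformly from $[-r,r]$. In cell $i$, use
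$$d_t=-\mathrm{sgn}(y)\,\Gamma\kappa B_{i-1}/b .$$
Thus $|d_t|\le\Gamma/b$, and the tilted laws are well defined for large $n$.

At the end of the cell, apply to $-\sum_{t\in\text{cell }i}Y_t$ the randomized probability integral transform of its conditional $\mathbb Q$-law, followed by $\Phi^{-1}$. Call the result $W_i-W_{i-1}$, with $W_0=0$. Interpolate by an independent Brownian bridge, and let $B$ evolve on $[i-1,i]$ as the reflected process driven by $W$. On null sets, define these variables arbitrarily.

Under $\mathbb Q$, each piece of $W$ is Brownian and independent of everything before its cell. Generate the auxiliary variables by the same rules under $\mathbb P$. Then $d\mathbb Q/d\mathbb P=e^{x_n-x_0}$.

**Step 2: concentrability.** Condition on any history up to time $t$, and sum $|\mathbb E_{\mathbb Q}[Y_k\mid\text{history}]-\mu|$ over $k>t$.

- The cell containing $t+1$ contributes at most $\Gamma\kappa r$.
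- The later cells of the same round contribute at most $\Gamma\kappa(r+\frac23r^3)$, by Lemma 9.
- Later rounds contribute zero, because each starts from a fresh uniform $B_0$.

The total is at most $\Gamma$.

To obtain a homogeneous chain, take as states the histories of lengths $0,\dots,n$, including the auxiliary variables, and one further state $\partial$. Let $f$ be the last observation, with $f=\mu$ at $\partial$ and at the empty history. A history of length $n$ moves to $\partial$. From $\partial$, the chain stays or moves to the empty history with equal probabilities. Start it from the empty history.

Every state satisfies $P^{n+1}(x,\{\partial\})\ge2^{-n-1}$, so the chain is uniformly ergodic. All observations after a restart have mean $\mu$. Hence the stationary mean is $\mu$, and $\Gamma_f\le\Gamma$.

For an honest $U_n$, the event $\mathcal A=\{U_n<\mu\}$ therefore has $\mathbb Q(\mathcal A)\le\delta$. Since $\mathbb P(\mathcal A^c)+e^{x_0}\mathbb Q(\mathcal A)\ge\mathbb E_{\mathbb P}\min(1,e^{x_n})$, we get
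$$\mathbb P(U_n<\mu)\le1+e^{x_0}\delta-\mathbb E_{\mathbb P}\min(1,e^{x_n}).\tag{15}$$

**Step 3: expansion of the testing error.** Put
$$V(u,x)=\mathbb E\min\big(1,e^{x+\sqrt uG-u/2}\big),\qquad g(u,x)=u^{-1/2}\varphi\big(x/\sqrt u-\sqrt u/2\big).$$
Then
$$V_u=\tfrac12(V_{xx}-V_x)=-g/2,\qquad V(a_n^2,x_0)=\Phi(z-a_n)+e^{x_0}\delta .$$
The functions $V$ and $g$ have bounded derivatives when $u$ stays in a compact subset of $(0,\infty)$.

Let $u_t=\Delta^2(n-t)/\sigma^2$, and let $t_*$ be the end of the last active round. After $t_*$, the increments of $x_t$ are i.i.d. The Berry–Esseen theorem, applied to the monotone Lipschitz function $\min(1,e^x)$, gives
$$\mathbb E_{\mathbb P}\min(1,e^{x_n})=\mathbb E_{\mathbb P}V(u_{t_*},x_{t_*})+O(n^{-1/2}).$$

Under $\mathbb P$, each increment of $x_t$ is $O(n^{-1/2})$. Its first two conditional moments are $-\theta_t^2\sigma^2/2$ and $\theta_t^2\sigma^2$, up to $O(n^{-3/2})$. Apply Taylor's formula to $V(u_t,x_t)$ at each step up to $t_*$. Then (15) becomes
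$$\mathbb P(U_n<\mu)\le\Phi(a_n-z)-\frac1{\sigma^2}\sum_{t\le t_*}\mathbb E_{\mathbb P}\Big[g(u_{t-1},x_{t-1})\Big(\Delta d_t-\frac{d_t^2}2\Big)\Big]+O(n^{-1/2}).\tag{16}$$

**Step 4: one active round.** Condition on the start of the round, before $B_0$ is drawn. At the point $(s^2,x)$ we have
$$g=\varphi(y+s)/s,\qquad g_x-g=gy/s .$$

Let $t$ lie in cell $i$, and put $\chi=x_{t-1}-x$. Under $\mathbb Q$, this is a sum of $O(n^{2/3})$ increments of size $O(n^{-1/2})$ and conditional mean $O(1/n)$. Azuma's inequality gives $\mathbb E_{\mathbb Q}[\chi^2e^{|\chi|}]=O(n^{-1/3})$. Changing measure and using $\mathbb E_{\mathbb Q}d_t=0$, we obtain
$$\mathbb E_{\mathbb P}[g(u_{t-1},x_{t-1})d_t]=\mathbb E_{\mathbb Q}[e^{-\chi}g(u_{t-1},x+\chi)d_t]=\frac{gy}s\,\mathbb E_{\mathbb Q}[\chi d_t]+O(n^{-1/3}/b).$$

The part of $\chi$ coming from cell $i$ has mean $O(n^{-1/3})$ given the start of that cell. The part coming from earlier cells is $-s\varepsilon W_{i-1}+o(n^{-1/6})$ in $L^2(\mathbb Q)$. To see this, note that the standardized cell sums converge to a normal law in Wasserstein-2 distance, uniformly over the tilts used, and that the quantile coupling attains this distance. Consequently,
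$$\mathbb E_{\mathbb P}[g(u_{t-1},x_{t-1})d_t]=\frac{g|y|\varepsilon\Gamma\kappa}b\,\mathbb E_{\mathbb Q}[W_{i-1}B_{i-1}]+o(n^{-1/6}/b).$$
The same change of measure gives
$$\mathbb E_{\mathbb P}[g(u_{t-1},x_{t-1})d_t^2]=\frac{g\,\Gamma^2\kappa^2r^2}{3b^2}+o(b^{-2}).$$

Now use (4), Lemma 9 and $\Delta/s=\sigma/\sqrt N$. The contribution of the round to the subtracted term in (16) is $\lambda_j\varphi(y+s)\Psi_\ell(y)+o(n^{-2/3})$, where
$$\Psi_\ell(y)=\frac{\Gamma\ell|y|\kappa r^2}{\sigma}\cdot\frac1m\sum_{i=0}^{m-1}\vartheta(i/r^2)-\frac{\Gamma^2\ell^4\kappa^2r^2}{6a\sigma^2}.$$

This function is continuous. Since $\kappa\le3/(2r^3)$, it satisfies $|\Psi_\ell(y)|\le C(1+y^2)$. For fixed $y\ne0$ and $\ell\to\infty$, we have $r\to\infty$ and $m/r^2\to\infty$. The second equality in (5) then gives $\Psi_\ell(y)\to\gamma|y|^{4/3}$.

**Step 5: conclusion.** We have $\theta_t=(\Delta/\sigma^2)(1+O(n^{-1/6}))$ uniformly. So if $\tau_j\to\tau$, the value of $x_t$ at the start of round $j$ converges in law under $\mathbb P$ to
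$$az-a^2/2-a^2(1-\tau)/2-a\sqrt{1-\tau}\,G .$$
Equivalently, $y$ converges in law to $\mathsf y_\tau$. Summing over the active rounds in (16) gives
$$\liminf_{n\to\infty}n^{1/3}\big[\Phi(a_n-z)-\mathbb P(U_n<\mu)\big]\ge\int_{\tau_*}^1\tau^{-7/6}\,\mathbb E\big[\Psi_\ell(\mathsf y_\tau)\varphi(\mathsf y_\tau+a\sqrt\tau)\big]\,d\tau .$$

Let $\ell\to\infty$ and then $\tau_*\to0$. By Lemma 10, the right side tends to $\varphi(a-z)\mathsf K(\Gamma/\sigma)^{2/3}$.

Finally, take $a_n=a+cn^{-1/3}$ with $c<\mathsf K(\Gamma/\sigma)^{2/3}$. Then $\mathbb P(U_n<\mu)<\beta$ for large $n$, so $q_\beta(U_n)\ge a_n\sigma/\sqrt n$. ∎

## References

- P. Alquier and P. Doukhan (2026). Empirical concentration for chains with infinite memory. arXiv:2610.32265.
- T. Armstrong and M. Kolesár (2018). Optimal inference in a class of regression models. *Econometrica* 86.
- M. Austern and L. Mackey (2022). Efficient concentration with Gaussian approximation. arXiv preprint.
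- I. Banerjee and P. Alquier (2026). Self-normalized Bernstein inequalities for regenerative processes and applications to learning without independence. arXiv:2610.30119.
- B. Bouchard, L. Moreau and H. M. Soner (2016). Hedging under an expected loss constraint with small transaction costs. *SIAM J. Financial Math.* 7.
- S. Browne (1999). Reaching goals by a deadline: digital options and continuous-time active portfolio management. *Adv. Appl. Probab.* 31.
- H. Chen, A. Gupta, Y. Sun and N. Shroff (2023). Hoeffding's inequality for Markov chains under generalized concentrability condition. arXiv preprint.
- H. Föllmer and P. Leukert (1999). Quantile hedging. *Finance Stoch.* 3.
- P. Glynn and D. Ormoneit (2002). Hoeffding's inequality for uniformly ergodic Markov chains. *Statist. Probab. Lett.* 56.
- W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.
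- E. Jouini and H. Kallal (1995). Martingales and arbitrage in securities markets with transaction costs. *J. Econom. Theory* 66.
- J. Kallsen and J. Muhle-Karbe (2017). The general structure of optimal investment and consumption with small transaction costs. *Math. Finance* 27.
- E. Lazarus, D. Lewis and J. Stock (2021). The size-power tradeoff in HAR inference. *Econometrica* 89.
- E. Mirzaei, A. Maurer, V. Kostic and M. Pontil (2025). An empirical Bernstein inequality for dependent data in Hilbert spaces and applications. *AISTATS*.
- D. Paulin (2015). Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electron. J. Probab.* 20.
- A. Ramdas and T. Manole (2023). Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities. arXiv preprint.
- A. Ramdas and D. Martinez-Taboada (2026). Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058.
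- N. Sandrić and S. Šebek (2023). Hoeffding's inequality for non-irreducible Markov models. *Statist. Probab. Lett.* 200.
- A. Sethi, K. S. Sagar, S. Agrawal, D. Basu and P. N. Karthik (2026). Asymptotically optimal sequential testing with Markovian data. arXiv:2602.17587.
- V. Voráček and F. Orabona (2025). STaR-Bets: sequential target-recalculating bets for tighter confidence intervals. arXiv:2505.22422.
- I. Waudby-Smith and A. Ramdas (2024). Estimating means of bounded random variables by betting. *J. R. Stat. Soc. B* 86.
- A. E. Whalley and P. Wilmott (1997). An asymptotic analysis of an optimal hedging model for option pricing with transaction costs. *Math. Finance* 7.
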